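# An Integral Test for the Qualitative Robustness of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hable and Christmann proved that support vector machines (SVMs) with a fixed regularization parameter are qualitatively robust. We determine how much more robust any estimator of the SVM can be. Let $\omega_P(\varepsilon)$ be the largest Prokhorov distance, over all sample sizes, by which an $\varepsilon$-contamination of $P$ moves the law of the estimator. For the usual losses and kernels on an infinite-dimensional input space, every uniformly consistent estimator has a distribution $P$ with
$$\int_0^1 \frac{\omega_P(\varepsilon)^2}{\varepsilon^2}\,d\varepsilon=\infty .$$
Conversely, weighted SVMs attain every regular modulus for which this integral diverges. Hence $\sqrt{\varepsilon/\log^{p}(1/\varepsilon)}$ is attainable if and only if $p\le 1$, although the SVM-functional itself is Lipschitz continuous in total variation. We also find the trade-off between the modulus and the mean squared error up to constants. For the Gaussian kernel on $\mathbb R^d$, no uniformly $\sqrt n$-consistent estimator has a linear modulus, and the order $\sqrt\varepsilon$ is unavoidable once $d\gtrsim\log(1/\varepsilon)$.

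AMS Classification numbers: 62G35, 62G08, 62C20

KEYWORDS: Support vector machines, qualitative robustness, Prokhorov metric, lower bounds, uniform consistency

## 1 An Extended Introduction

In classification and regression, a sample $(x_1,y_1),\dots,(x_n,y_n)$ from an unknown distribution $P$ is used to construct a predictor. A support vector machine selects it from a reproducing kernel Hilbert space $H$ by minimizing
$$\frac1n\sum_{i=1}^n L\big(x_i,y_i,f(x_i)\big)+\lambda\|f\|_H^2 .$$
For fixed $\lambda>0$, the minimizer $S_n$ estimates the solution $S(P)$ of the corresponding population problem. With a bounded kernel and a Lipschitz loss, its mean squared error is $O(1/n)$, uniformly in $P$ and regardless of the dimension of the inputs. This is one reason why the method is used for high-dimensional and functional data.

Real samples rarely follow the ideal distribution exactly. Hampel (1971) therefore called a sequence of estimators *qualitatively robust* if, for every $P$ and every $\rho>0$, there is an $\varepsilon>0$ such that perturbations of $P$ of size $\varepsilon$ move the law of the estimator by at most $\rho$ in the Prokhorov metric, at all sample sizes. This property is closely tied to continuity of the estimated functional; see Cuevas (1988) and Mizera (2010). Hable and Christmann (2011) showed that $S$ is weakly continuous, so that the problem is well-posed and $(S_n)$ is qualitatively robust. They also showed that robustness is lost if $\lambda$ tends to zero with $n$. Hable and Christmann (2013) explained this loss as a conflict between consistency and robustness in ill-posed problems.

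The definition leaves open how $\rho$ depends on $\varepsilon$. The functional $S$ moves by $O(\varepsilon)$ under contamination (Christmann and Steinwart, 2007; Christmann et al., 2009). Under smoothness assumptions, Guo et al. (2020) and Zhang et al. (2024) obtained linear bounds in the Kantorovich metric for the laws of the optimal risk and of the estimator. For Hampel's metric, such bounds give only $\rho=O(\sqrt\varepsilon)$. For $S_n$ itself the square root has an elementary source: a sample of size $\varepsilon^{-1/2}$ contains an outlier with probability about $\sqrt\varepsilon$, and this outlier has weight $\sqrt\varepsilon$. One might expect that trimming, smoothing or randomization would remove the effect.

We show that, for infinite-dimensional inputs, no method removes it without giving up uniform consistency. Only a logarithmic factor can be gained, and an integral test says exactly which factors are possible. So consistency and robustness are in quantitative conflict even in the *well-posed* problem with fixed $\lambda$.

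Lower bounds that relate accuracy to stability were recently given by Chakraborty et al. (2026) and Iverson et al. (2026). They compare the values of an estimator on two nearby data sets. This does not bound the distance between its laws from below, since that distance is an infimum over all couplings. Chaudhuri and Hsu (2012) relate the accuracy of private estimators to the gross error sensitivity, which is bounded in our problem.

Our starting point is the tracing, or fingerprinting, principle from cryptography and differential privacy: an accurate estimate in high dimensions is correlated with its own observations (Tardos, 2008; Bun et al., 2014; Dwork et al., 2015). Attias et al. (2024) used it to show that learners in stochastic convex optimization must memorize many observations. Lemma 5.1 below is a version of this known principle. The new steps are its conversion into an inequality for Hampel's modulus that adds up all scales, the construction of one distribution at which infinitely many such inequalities hold, and the matching estimators.

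The article is organized as follows. Section 2 fixes the setting and defines the modulus. Section 3 states the integral test, the trade-off with the mean squared error, and the bounds in finite dimensions. Section 4 concludes, and the Appendix contains the proofs.

Two hypotheses of the integral test deserve emphasis. If consistency is required only at each fixed $P$, or if the input space is compact, then a linear modulus is attainable. This is shown in Subsection 5.2.

## 2 Support Vector Machines and the Modulus of Robustness

Let $\mathcal X$ be a Polish space, let $\mathcal Y\subset\mathbb R$ be closed, and put $\mathcal Z=\mathcal X\times\mathcal Y$. Throughout, the loss $L:\mathcal Z\times\mathbb R\to[0,\infty)$ is continuous, and it is convex and $|L|_1$-Lipschitz in its last argument. The kernel $k$ is bounded and continuous, with separable RKHS $H$, feature map $\Phi(x)=k(\cdot,x)$ and $\|k\|_\infty=\sup_x\sqrt{k(x,x)}$. These are the assumptions of Hable and Christmann (2011), without the normalization $L(x,y,y)=0$, which their proof of the continuity of $S$ does not use. We fix $\lambda>0$ and put
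$$\Lambda=2|L|_1\|k\|_\infty/\lambda .$$
The following facts are taken from Christmann et al. (2009); see in particular their Theorem 7.

**Theorem 2.1.** *For every probability measure $P$ on $\mathcal Z$, the map*
$$f\mapsto\int \big(L(x,y,f(x))-L(x,y,0)\big)\,dP+\lambda\|f\|_H^2$$
*has a unique minimizer $S(P)\in H$. There is a measurable $h_P$ such that $h_P(x,y)$ is a subgradient of $L(x,y,\cdot)$ at $S(P)(x)$ and, for all $Q$,*
$$S(P)=-\frac1{2\lambda}\int h_P\Phi\,dP,\qquad \|S(Q)-S(P)\|_H\le\frac1\lambda\Big\|\int h_P\Phi\,d(Q-P)\Big\|_H. \tag{1}$$

In particular, $\|S(P)\|_H\le\Lambda$ and $\|S(Q)-S(P)\|_H\le\Lambda\, d_{\rm TV}(P,Q)$, where $d_{\rm TV}(P,Q)=\sup_B|P(B)-Q(B)|$.

We write $A^t$ for the set of points at distance at most $t$ from $A$. The Prokhorov distance $d_{\rm Pro}(\mu,\nu)$ is the smallest $t\ge0$ such that $\mu(A)\le\nu(A^t)+t$ for all Borel sets $A$. By Strassen's theorem (Dudley, 1989, §11.6), $d_{\rm Pro}(\mu,\nu)\le t$ holds on a Polish space if and only if there is a coupling under which the distance exceeds $t$ with probability at most $t$.

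We speak of the *smooth case* if $\Phi$ is Lipschitz, $L$ does not depend on $x$, and $\partial L/\partial t$ exists and is Lipschitz in $(y,t)$. Examples are the Gaussian kernel with Huber's loss or the logistic loss. In this case $\lambda^{-1}h_P\Phi$ has a Lipschitz constant $\Lambda'$ that does not depend on $P$. By (1) and Strassen's theorem, $S$ is then Lipschitz even for $d_{\rm Pro}$.

An *estimator* $T_n$ is an $H$-valued measurable function of $n$ observations and, possibly, of an independent random variable. Its law under $P^n$ is denoted by $T_n(P^n)$, and
$$\operatorname{mse}(T_n)=\sup_P\mathbb E_{P^n}\|T_n-S(P)\|_H^2 .$$
A sequence $(T_n)$ is *uniformly consistent* if $\sup_P\mathbb P_{P^n}(\|T_n-S(P)\|_H>\tau)\to0$ for every $\tau>0$.

For weights $w_i\ge0$ with sum one, the *weighted SVM* is $S_w(z_1,\dots,z_n)=S(\sum_iw_i\delta_{z_i})$. It is measurable because $S$ is weakly continuous. Equal weights give $S_n$. From (1) and independence,
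$$\operatorname{mse}(S_w)\le\frac{\Lambda^2}4\sum_iw_i^2 . \tag{2}$$

The *modulus of robustness* of $(T_n)$ at $P$ is
$$\omega_P(\varepsilon)=\sup_n\ \sup_{Q=(1-\varepsilon)P+\varepsilon R}d_{\rm Pro}\big(T_n(Q^n),T_n(P^n)\big),\qquad 0\le\varepsilon\le1,$$
where $R$ runs through all probability measures on $\mathcal Z$. We put $\bar\omega=\sup_P\omega_P$. Contamination neighborhoods are contained in the total variation and Prokhorov neighborhoods of the same radius, so our lower bounds hold for those as well. For $(S_n)$, coupling and Markov's inequality give $\bar\omega(\varepsilon)\le\sqrt{\Lambda\varepsilon}$.

The function $\omega_P$ is nondecreasing. Its generalized inverse
$$\varepsilon_P(\rho)=\sup\{\varepsilon\in[0,1]:\omega_P(\varepsilon)\le\rho\}$$
is the amount of contamination tolerated in Hampel's definition. For a single estimator, both notions are used without the supremum over $n$. Writing $\omega_P^2=\int_0^1 2\rho\,1\{\rho<\omega_P\}\,d\rho$ and applying Fubini's theorem gives, with $1/0=\infty$,
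$$\int_0^1\frac{\omega_P(\varepsilon)^2}{\varepsilon^2}\,d\varepsilon=2\int_0^1\frac{\rho\,d\rho}{\varepsilon_P(\rho)}-1 . \tag{3}$$

## 3 Main Results

The lower bounds use the following conditions.

**(L)** There is a $y_0\in\mathcal Y$ such that $\varphi(t)=L(x,y_0,t)$ does not depend on $x$ and is not minimal at $t=0$.

**(K)** $\mathcal X$ is a closed subset of $\ell^2$ that contains the unit sphere. On this sphere, $k(x,x')=\sum_{m\ge0}b_m\langle x,x'\rangle^m$ with $b_m\ge0$ and $b_1>0$.

Condition (L) holds for the hinge and logistic losses in classification, and for the pinball, $\varepsilon$-insensitive and Huber losses with $\mathcal Y=\mathbb R$. Condition (K) holds for every Gaussian kernel on $\ell^2$, and hence for mixtures of Gaussian kernels such as the Laplace and Matérn kernels. It also holds for the linear, inhomogeneous polynomial and exponential kernels on the unit ball.

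Our main result is the following.

**Theorem 3.1.** *Assume (L) and (K). For every uniformly consistent sequence of estimators, there is a compactly supported distribution $P$ such that*
$$\int_0^1\frac{\omega_P(\varepsilon)^2}{\varepsilon^2}\,d\varepsilon=\infty .$$

The estimators need not be kernel methods, symmetric or continuous. The distribution $P$ depends neither on $\varepsilon$ nor on $n$, as in the definition of qualitative robustness.

The next theorem shows that the same integral governs each fixed sample size, and that the resulting condition is also sufficient.

**Theorem 3.2.** *There are constants $c,C>0$, depending only on $L$, $k$ and $\lambda$, such that the following holds for every $n$.*

*(a) Assume (L) and (K), and let $0<\tau\le c$. If $\operatorname{mse}(T_n)\le\tau$, then there is a $P$ with*
$$\int_{c/n}^{\tau/c}\frac{\rho\,d\rho}{\varepsilon_P(\rho)}\ge c .$$

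*(b) Let $\eta:(0,1]\to(0,1]$ be such that $\eta(\rho)/\rho$ is nondecreasing. Suppose that $C/n<\tau\le1$ and*
$$\int_{C/n}^{\tau}\frac{\rho\,d\rho}{\eta(\rho)}\ge C .$$
*Then there is a weighted SVM with $\operatorname{mse}(S_w)\le C\tau$ such that, for all $P$, $Q$ and $\rho\in(0,1]$,*
$$d_{\rm TV}(P,Q)\le\min\{\eta(\rho),\rho^{4/3}/C\}\quad\Longrightarrow\quad d_{\rm Pro}\big(S_w(Q^n),S_w(P^n)\big)\le\rho .$$
*In the smooth case, $d_{\rm TV}(P,Q)$ may be replaced by $d_{\rm Pro}(P,Q)$.*

Call an increasing bijection $\omega$ of $[0,1]$ a *regular modulus* if $\omega(\varepsilon)/\varepsilon$ is nonincreasing and $\varepsilon^{3/4}=O(\omega(\varepsilon))$ as $\varepsilon\to0$.

**Corollary 3.3.** *Assume (L) and (K). For a regular modulus $\omega$, the following are equivalent.*

*(i) Some uniformly consistent sequence satisfies $\omega_P=O(\omega)$ for every $P$, with constants that may depend on $P$.*

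*(ii) Some uniformly consistent sequence of weighted SVMs satisfies $\bar\omega=O(\omega)$.*

*(iii) $\int_0^1\omega(\varepsilon)^2\varepsilon^{-2}\,d\varepsilon=\infty$.*

*In the smooth case, the equivalence also holds for Prokhorov neighborhoods.*

For example, the order
$$\sqrt{\frac{\varepsilon}{\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^{p}}}$$
is attainable for $p=1$ and for no $p>1$. Even the gain of a constant factor over $\sqrt\varepsilon$ is expensive.

**Corollary 3.4.** *Assume (L) and (K). The following relations hold up to factors that depend only on $L$, $k$ and $\lambda$.*

*(a) For all sufficiently large $K$, with the infimum over all sequences that satisfy $\operatorname{mse}(T_n)\le K/n$,*
$$\inf\ \limsup_{\varepsilon\to0}\frac{\bar\omega(\varepsilon)}{\sqrt\varepsilon}\ \asymp\ \frac1{\sqrt{\log K}} .$$

*(b) For $0<\gamma<1$, with the infimum over all sequences that satisfy $\operatorname{mse}(T_n)=O(n^{-\gamma})$,*
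$$\inf\ \limsup_{\varepsilon\to0}\frac{\bar\omega(\varepsilon)}{\sqrt{\varepsilon/\log(1/\varepsilon)}}\ \asymp\ \frac1{\sqrt{\log(1/\gamma)}} .$$

Thus the ordinary SVM has the best order of robustness among all estimators with its rate of convergence. A modulus $A\sqrt\varepsilon$ with small $A$ inflates the mean squared error by a factor that is exponential in $1/A^2$.

At the rate $1/n$, the conflict does not need infinite-dimensional inputs.

**Theorem 3.5.** *Let $k$ be a Gaussian kernel on $\mathcal X=\mathbb R^d$, $d\ge1$, and assume (L). For every $K>0$ there is a $c>0$, depending only on $K$, $\lambda$, $\varphi$ and $|L|_1$, such that every sequence with $\operatorname{mse}(T_n)\le K/n$ for all $n$ satisfies, for $0<\varepsilon\le c$,*
$$\text{(a)}\quad\bar\omega(\varepsilon)\ge c\,\varepsilon^{1-c},\qquad\qquad\text{(b)}\quad\bar\omega(\varepsilon)\ge c\min\{\sqrt\varepsilon,\ e^{cd}\varepsilon\}.$$

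Part (a) excludes a linear modulus already on the real line. Part (b) matches the bound $\sqrt{\Lambda\varepsilon}$ of the ordinary SVM once $d\ge(2c)^{-1}\log(1/\varepsilon)$. We do not claim that the theorem is sharp for smaller $d$.

## 4 Conclusions

Continuity of the SVM-functional makes SVMs qualitatively robust. We have shown that its Lipschitz continuity does not carry over to the laws of estimators in the same way. For standard kernels on $\ell^2$, a regular modulus is compatible with uniform consistency exactly when $\int_0^1\omega(\varepsilon)^2\varepsilon^{-2}d\varepsilon$ diverges. The ordinary SVM is within a logarithmic factor of this limit, and the remaining gain can be obtained with weights that do not depend on the data.

The contamination behind the lower bound consists of typical observations from $P$, drawn once and then kept fixed. This explains why outlier detection cannot help. All results concern the norm of $H$, in which Hable and Christmann define robustness. Weaker norms may permit better moduli.

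## 5 Appendix

Subsection 5.1 states two lemmas. Subsection 5.2 shows that two hypotheses of Theorem 3.1 cannot be dropped. The proofs follow in Subsection 5.3. Euclidean norms are denoted by $|\cdot|$.

### 5.1 Tracing and the Prokhorov Metric

The first lemma says that a statistic can be aligned with an unknown direction only by being aligned with the noise in its observations.

**Lemma 5.1.** *Let $n\ge0$ and $d\ge n+2$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. Given $\theta$, let $\xi_1,\dots,\xi_n$ be independent and uniform on the unit sphere of $\theta^\perp$. Let $V\in\mathbb R^d$ be a measurable function of $(\theta+\xi_i)_{i\le n}$ and of a random element independent of $(\theta,\xi_1,\dots,\xi_n)$. Then, with $0/0=0$,*
$$\Delta:=\frac{|\langle V,\theta-\sum_i\xi_i\rangle|}{|V|}\qquad\text{satisfies}\qquad\mathbb E\Delta\le\frac{2(n+1)^2}{\sqrt{d-n}} .$$

The second lemma turns such alignment into a bound on the tolerated contamination.

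**Lemma 5.2.** *Let $T$ be an estimator based on $(Z_1,\dots,Z_n)\sim P^n$, and let $\sigma>0$ and $0<\tau\le1/16$. Let $\Psi:\mathcal Z\to H$ be measurable with $\|\Psi\|_H\le1$ and*
$$\int\langle f,\Psi\rangle_H^2\,dP\le\frac{\|f\|_H^2}{D}\quad\text{for all }f\in H,\qquad\text{where }D\ge16n^2(8n/\sigma)^4 .$$
*Define the scores $W_i=\langle T-S(P),\Psi(Z_i)\rangle_H$. If the event*
$$\Gamma=\Big\{\|T-S(P)\|_H\le1,\quad\sum_iW_i\,1\{0<W_i\le\tau\}\ge\sigma\Big\}$$
*has probability at least $1/2$, then*
$$\int_{\sigma/(16n)}^{\tau}\frac{\rho\,d\rho}{\varepsilon_P(\rho)}\ge\frac\sigma{700} .$$

### 5.2 A Counterexample

The next estimator is a projected SVM with the output perturbation of Chaudhuri et al. (2011).

**Proposition 5.3.** *There is a sequence of randomized estimators such that $T_n\to S(P)$ in probability for every $P$, and*
$$d_{\rm Pro}\big(T_n(Q^n),T_n(P^n)\big)\le e\Lambda\,d_{\rm TV}(P,Q)\qquad\text{for all }n,P,Q .$$
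*If $\mathcal X$ is compact, this sequence is uniformly consistent.*

### 5.3 Proofs

Under (L), we may assume that $\varphi(t)<\varphi(0)$ for some $t>0$. Otherwise, replace $L(x,y,t)$ by $L(x,y,-t)$ and $T_n$ by $-T_n$. By convexity and continuity, there are $s_0,\gamma_0>0$ such that all subgradients of $\varphi$ on $(-\infty,s_0]$ are at most $-\gamma_0$. Put
$$\kappa=\min\{\gamma_0/(2\lambda),\ s_0/\|k\|_\infty^2\}.$$

**Proof of Lemma 5.1.** Put $x_i=\theta+\xi_i$ and $u=\theta-\sum_i\xi_i$. Let $\Pi$ be the orthogonal projection onto the span of the $x_i$. Write the Gram matrix of the $\xi_i$ as $I+E$. The Frobenius norm of $E$ satisfies
$$\mathbb E\|E\|_F^2=n(n-1)/(d-1). \tag{4}$$
The Gram matrix of the $x_i$ is $\mathbf 1\mathbf 1^\top+I+E$, and $\langle u,x_i\rangle=-(E\mathbf 1)_i$. If $\|E\|_F\le1/2$, all eigenvalues of this Gram matrix are at least $1/2$, so $|\Pi u|^2\le2|E\mathbf 1|^2\le2n\|E\|_F^2$. Otherwise we use $|\Pi u|\le n+1$. In both cases $|\Pi u|\le2(n+1)\|E\|_F$, and hence
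$$\mathbb E|\Pi u|\le 2n(n+1)/\sqrt{d-1}.$$

Since $u=(n+1)\theta-\sum_ix_i$, we have $(I-\Pi)u=(n+1)(I-\Pi)\theta$. The joint law of $(\theta,x_1,\dots,x_n)$ is invariant under the orthogonal group. Averaging over this group gives an equivariant version of $\mathbb E[\theta\theta^\top\mid x_1,\dots,x_n]$. This matrix commutes with every orthogonal map that fixes the $x_i$. Its compression to the orthogonal complement of their span is therefore a multiple of the identity, with trace at most one. Consequently,
$$\mathbb E\,\big\langle V/|V|,(I-\Pi)\theta\big\rangle^2\le1/(d-n).$$
Adding the two contributions proves the lemma. $\Box$

**Proof of Lemma 5.2.** Let $\mathcal T$ be the set of integer powers of two in the interval $(\sigma/(8n),\tau/2)$. If $\varepsilon_P(t)=0$ for some $t\in\mathcal T$, the integral is infinite. Otherwise put
$$\varepsilon_t=\varepsilon_P(t)/2,\qquad N_t=\#\{i:W_i>2t\},$$
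so that $\omega_P(\varepsilon_t)\le t$. We first show that
$$\mathbb E\big[1_\Gamma\min\{1,\varepsilon_tN_t\}\big]\le4t\qquad\text{for all }t\in\mathcal T. \tag{5}$$

Fix $t$, let $M=\lceil n^2/t\rceil$, and draw $Z_1',\dots,Z_M'$ independently from $P$. Define the random measure and the random set
$$Q=(1-\varepsilon_t)P+\frac{\varepsilon_t}M\sum_{m=1}^M\delta_{Z'_m},$$
$$A=\Big\{f:\ \|f-S(P)\|_H\le1,\ \max_m\langle f-S(P),\Psi(Z'_m)\rangle_H>2t\Big\}.$$
For every realization,
$$T(Q^n)(A)\le T(P^n)(A^t)+t. \tag{6}$$
Each $f\in A^t$ satisfies $\|f-S(P)\|_H\le2$ and $\langle f-S(P),\Psi(Z_m')\rangle_H\ge t$ for some $m$. Fubini's theorem and Chebyshev's inequality give
$$\mathbb E\,T(P^n)(A^t)\le\frac{4M}{Dt^2}\le\frac{8n^2}{Dt^3}\le\frac t2 .$$

To generate a sample from $Q^n$, take independent Bernoulli$(\varepsilon_t)$ variables $B_i$ and independent uniform indices $J_i\in\{1,\dots,M\}$. Let $Z_i=Z'_{J_i}$ if $B_i=1$, and let $Z_i$ be a fresh draw from $P$ otherwise. The $J_i$ are distinct with probability at least $1-t/2$. Conditionally on any distinct indices and on the $B_i$, but not on the $Z_m'$, the sample has law $P^n$. Moreover, $T\in A$ whenever $\Gamma$ occurs and $B_i=1$ for some $i$ with $W_i>2t$. Hence
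$$\mathbb E\,T(Q^n)(A)\ge\mathbb E_{P^n}\big[1_\Gamma\big(1-(1-\varepsilon_t)^{N_t}\big)\big]-\frac t2 .$$
Take expectations in (6) and use $1-(1-\varepsilon)^N\ge\frac12\min\{1,\varepsilon N\}$. This proves (5).

Let $\Gamma'$ be the part of $\Gamma$ on which $\varepsilon_tN_t\le1$ for all $t\in\mathcal T$. By (5),
$$\mathbb P(\Gamma')\ge\frac12-\sum_{t\in\mathcal T}4t\ge\frac12-4\tau\ge\frac14 .$$
The scores in $(0,\sigma/(2n)]$ sum to at most $\sigma/2$. Every score in $(\sigma/(2n),\tau]$ lies in $(2t,4t]$ for some $t\in\mathcal T$. Therefore $\sigma/2\le\sum_{t\in\mathcal T}4tN_t$ on $\Gamma$. Integrating over $\Gamma'$ and using (5) again, we obtain
$$\frac\sigma8\le\sum_{t\in\mathcal T}\frac{16t^2}{\varepsilon_t}=32\sum_{t\in\mathcal T}\frac{t^2}{\varepsilon_P(t)} .$$
Finally, monotonicity gives $\int_{t/2}^t\rho\,d\rho/\varepsilon_P(\rho)\ge\frac38t^2/\varepsilon_P(t)$. The integral in the lemma is thus at least $3\sigma/2048\ge\sigma/700$. $\Box$

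**Proof of Theorem 3.1.** The proof has four parts. Part 1 computes the SVM for distributions with enough symmetry. Part 2 constructs such distributions from independent blocks with amplitudes $a_j$. Part 3 shows that the scores in block $j$ sum to at least a multiple of $a_j$. Part 4 places the blocks at disjoint scales. The divergence arises because bounded inputs require only $\sum a_j^2<\infty$, whereas the integral collects $\sum a_j$.

*Part 1.* Let $P=P_X\otimes\delta_{y_0}$. Suppose that $\mu=\int\Phi\,dP_X$ is nonzero and that the function $\mu$ is $P_X$-almost surely constant. We claim that
$$S(P)=v\mu\qquad\text{for some }v\ge\kappa. \tag{7}$$
The constant value of $\mu$ is $q=\int\mu\,dP_X=\|\mu\|_H^2\le\|k\|_\infty^2$. The orthogonal projection of $f\in H$ onto $\mathbb R\mu$ is thus almost surely equal to $\langle f,\mu\rangle_H=\int f\,dP_X$. By Jensen's inequality, projecting does not increase the risk, and it does not increase the norm. Hence $S(P)=v\mu$, where $v$ minimizes $\varphi(vq)+\lambda v^2q$. So $-2\lambda v$ is a subgradient of $\varphi$ at $vq$. Either $vq>s_0$ or $2\lambda v\ge\gamma_0$, and (7) follows.

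*Part 2.* Put $\beta=\sqrt{b_1}$. By (K), the kernel $k(x,x')-\beta^2\langle x,x'\rangle$ is positive semidefinite on the unit sphere. Therefore $\Phi(x)\mapsto\beta x$, for $|x|=1$, extends to a linear contraction $G:H\to\ell^2$.

Take finitely or countably many $a_j>0$ with $2\sum_ja_j^2=1$, and mutually orthogonal coordinate subspaces $\mathbb R^{d_j}\subset\ell^2$ with $d_j\ge3$. Let $G_j$ be the $j$-th block of $G$. For unit vectors $\theta_j\in\mathbb R^{d_j}$, let $P_\theta$ be the law of $(X,y_0)$, where
$$X=\big(a_j(\theta_j+\xi_j)\big)_j$$
and the $\xi_j$ are independent and uniform on the unit spheres of $\theta_j^\perp\subset\mathbb R^{d_j}$. The support of $X$ is a compact subset of the unit sphere. The blockwise orthogonal maps that fix all $\theta_j$ act transitively on this support, and they preserve both $k$ and the law of $X$. Thus $\mu$ is constant on the support. Also $G_j\mu=\beta a_j\theta_j\neq0$. By (7),
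$$G_jS(P_\theta)=v\beta a_j\theta_j,\qquad v\ge\kappa. \tag{8}$$

For fixed $\theta$, regard $\xi_j$ as a function of $z$ on the support of $P_\theta$. Put $\Psi_j(z)=G_j^*\xi_j(z)$ there and $\Psi_j=0$ elsewhere. Then
$$\|\Psi_j\|_H\le1,\qquad\int\langle f,\Psi_j\rangle_H^2\,dP_\theta\le\frac{\|f\|_H^2}{d_j-1}. \tag{9}$$

*Part 3.* Put $\sigma_j=\kappa\beta a_j/2$. For an estimator $T$ based on $Z_1,\dots,Z_n$, let $W_i$ be its scores for $\Psi_j$. Let $\Delta_j$ be the quantity in Lemma 5.1 for block $j$ and $V=G_jT$. By (8), $W_i=\langle G_jT,\xi_j(Z_i)\rangle$, and
$$\sum_iW_i\ge\langle G_jT,\theta_j\rangle-\|T\|_H\Delta_j\ge2\sigma_j-\|T-S(P_\theta)\|_H-\|T\|_H\Delta_j .$$
Since $\|S(P_\theta)\|_H\le\Lambda$, it follows that
$$\|T-S(P_\theta)\|_H\le\min\Big\{1,\frac{\sigma_j}2\Big\}\ \text{ and }\ \Delta_j\le\frac{\sigma_j}{2\Lambda+2}\quad\Longrightarrow\quad\sum_iW_i\ge\sigma_j. \tag{10}$$
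If the $\theta_j$ are drawn independently and uniformly, the other blocks are independent of block $j$. Lemma 5.1 then gives
$$\mathbb E\Delta_j\le2(n+1)^2/\sqrt{d_j-n}, \tag{11}$$
whatever the estimator and the other dimensions are.

*Part 4.* Take $a_j=\sqrt3/(\pi j)$ for $j\ge1$. Choose $\tau_j$, $n_j$ and $d_j$ recursively, in this order. First let
$$\tau_j=\min\Big\{\frac1{16},\ \frac{\sigma_j}2,\ \frac{\sigma_{j-1}}{16n_{j-1}}\Big\},$$
omitting the last entry for $j=1$. By uniform consistency, choose $n_j\ge\sigma_j/\tau_j$ such that $\|T_{n_j}-S(P)\|_H\le\tau_j$ with probability at least $3/4$ under every $P$.

Let $p_j(\theta)$ be the probability under $P_\theta$ that $\Delta_j>\sigma_j/(2\Lambda+2)$ for $T=T_{n_j}$. By (11) and Markov's inequality, we can choose $d_j$ so large that
$$d_j-1\ge16n_j^2(8n_j/\sigma_j)^4\qquad\text{and}\qquad\mathbb E\,p_j(\theta)\le2^{-j-2},$$
regardless of the other dimensions. Then $\mathbb E\sum_jp_j(\theta)\le1/4$. So there is one $\theta$ with $p_j(\theta)\le1/4$ for all $j$. Put $P=P_\theta$.

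For each $j$, with probability at least $1/2$, the error of $T_{n_j}$ is at most $\tau_j$ and (10) applies. On this event all scores are at most $\tau_j$, and their sum is at least $\sigma_j$. The tolerance $\varepsilon_P$ of the sequence is at most that of $T_{n_j}$. Hence (9) and Lemma 5.2 give
$$\int_{\sigma_j/(16n_j)}^{\tau_j}\frac{\rho\,d\rho}{\varepsilon_P(\rho)}\ge\frac{\sigma_j}{700}.$$
These intervals have disjoint interiors, and $\sum_j\sigma_j=\infty$. The theorem follows from (3). $\Box$

**Proof of Theorem 3.2.** (a) Use the preceding construction with a single block, so that $a_1=2^{-1/2}$. Choose $c>0$ with $c\le\sigma_1/1400$ and $2\sqrt c\le\min\{1,\sigma_1/2\}$. If $d_1$ is large, (11) and (4) yield a $\theta$ for which, with probability at least $3/4$, we have $\Delta_1\le\sigma_1/(2\Lambda+2)$ and the Gram matrix of the $\xi_1(Z_i)$ has operator norm at most two. By Markov's inequality, $\|T_n-S(P_\theta)\|_H\le2\sqrt\tau$ with probability at least $3/4$.

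On the intersection of these events, (10) gives $\sum_iW_i\ge\sigma_1$. As is usual in tracing arguments, the bound on the Gram matrix controls the squares: $\sum_iW_i^2\le8\tau$. The scores above $16\tau/\sigma_1$ therefore sum to at most $\sigma_1/2$. Apply Lemma 5.2 with $\sigma_1/2$ and $16\tau/\sigma_1\le1/16$ in place of $\sigma$ and $\tau$. For large $d_1$, it gives
$$\int_{\sigma_1/(32n)}^{16\tau/\sigma_1}\frac{\rho\,d\rho}{\varepsilon_{P_\theta}(\rho)}\ge\frac{\sigma_1}{1400},$$
which implies (a).

(b) Take $C=12\Lambda+2\Lambda'+2$, with $\Lambda'=0$ outside the smooth case. The function $g(\rho)=\rho/(2\eta(\rho))$ is nonincreasing. For $i=1,\dots,n$, let $v_i$ be the length of $\{\rho\in(0,\tau]:g(\rho)\ge i\}$. Then
$$\sum_iv_i=\int_0^\tau\min\{n,\lfloor g(\rho)\rfloor\}\,d\rho\ge6\Lambda .$$
Indeed, the integral is at least $C$ if $g(C/n)\ge n$. Otherwise it is at least $\int_{C/n}^\tau(g-1)\,d\rho\ge C/2-1$.

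Put $w_i=v_i/\sum_lv_l$. Then $w_i\le\tau/(6\Lambda)$, and (2) gives $\operatorname{mse}(S_w)\le\Lambda\tau/24\le C\tau$. If $w_i>\rho/(6\Lambda)$, then $v_i>\rho$ and hence $i\le g(\rho)$. Thus
$$\#\{i:w_i>\rho/(6\Lambda)\}\le g(\rho). \tag{12}$$

Let $\varepsilon=\min\{\eta(\rho),\rho^{4/3}/C\}$. Couple samples $(Z_i)\sim P^n$ and $(Z_i')\sim Q^n$ with independent pairs. In the total variation case, let $B_i$ indicate that $Z_i\ne Z_i'$. In the Prokhorov case, let it indicate that their distance exceeds $\varepsilon$. The coupling can be chosen with $\mathbb EB_i\le\varepsilon$. By (1), the two weighted SVMs differ in norm by at most
$$\Lambda'\varepsilon+\Lambda\sum_iw_iB_i\le\frac\rho2+\Lambda\sum_iw_iB_i .$$

The probability that $B_i=1$ for an index counted in (12) is at most $\varepsilon g(\rho)\le\rho/2$. For the other indices, use Chernoff's bound: a sum of independent $[0,s]$-valued variables, with expectation at most $\varepsilon$, exceeds $u$ with probability at most $(e\varepsilon/u)^{u/s}$. With $s=\rho/(6\Lambda)$ and $u=\rho/(2\Lambda)$, this is
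$$(2e\Lambda\varepsilon/\rho)^3\le(2e\Lambda/C)^3\rho\le\rho/2 .$$
So the two estimates differ by more than $\rho$ with probability at most $\rho$. $\Box$

**Proof of Corollary 3.3.** Clearly (ii) implies (i), and (i) implies (iii) by Theorem 3.1. Assume (iii) and put $\eta=\omega^{-1}$. The calculation in (3) shows that $\int_0^1\rho\,d\rho/\eta(\rho)=\infty$. Hence there is a null sequence $(\tau_n)$ for which Theorem 3.2(b) applies for all $n$ beyond some $n_0$. For $n\le n_0$, use $S_n$ and the bound $d_{\rm TV}(P^n,Q^n)\le n\,d_{\rm TV}(P,Q)$. The resulting sequence is uniformly consistent, and
$$\bar\omega(\varepsilon)\le\max\{\omega(\varepsilon),\ (C\varepsilon)^{3/4},\ n_0\varepsilon\}. \tag{13}$$
For Prokhorov neighborhoods in the smooth case, the coupling in the preceding proof gives the same bound with $(n_0+\Lambda')\varepsilon$ as the last entry. $\Box$

**Proof of Corollary 3.4.** Let $a,a'>0$ be fixed. If a regular modulus $\omega$ equals $A\sqrt\varepsilon$ near zero, then for large $n$
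$$\int_{a/n}^{a'K/n}\frac{\rho\,d\rho}{\omega^{-1}(\rho)}=A^2\log\frac{a'K}a .$$
If it equals $A\sqrt{\varepsilon/\log(1/\varepsilon)}$ near zero, then $\omega^{-1}(\rho)\sim2A^{-2}\rho^2\log(1/\rho)$, and
$$\int_{a/n}^{a'n^{-\gamma}}\frac{\rho\,d\rho}{\omega^{-1}(\rho)}\longrightarrow\frac{A^2}2\log\frac1\gamma .$$

If $\bar\omega\le\omega$ near zero, then $\varepsilon_P\ge\omega^{-1}$ near zero, uniformly in $P$. Theorem 3.2(a) therefore forces $A^2\log(K/c^2)\ge c$ in (a), and $A^2\log(1/\gamma)\ge2c$ in (b).

Conversely, Theorem 3.2(b) applies for large $n$ with $\tau=K/(Cn)$ if $A^2\log(K/C^2)\ge C$. It applies with $\tau=n^{-\gamma}$ if $A^2\log(1/\gamma)>2C$. For the remaining $n$ use $S_n$, which satisfies $\operatorname{mse}(S_n)\le K/n$ when $K\ge\Lambda^2/4$. Then (13) gives the upper bounds. $\Box$

**Proof of Theorem 3.5.** After rescaling the inputs, $k(x,x')=\exp(-|x-x'|^2/2)$. We divide the problem into many separated parts with few observations in each, in the spirit of the composition argument of Bun et al. (2014).

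*Part 1: preparations.* Put $b=\lceil2304K/\kappa^2\rceil$ and $n=bm$. The integer $m$ will tend to infinity as $\varepsilon\to0$, so we may assume $m\ge\max\{2,2\Lambda/s_0,4K,\kappa\}$. We use distributions $P=P_X\otimes\delta_{y_0}$, where $P_X$ gives mass $1/m$ to each of $m$ balls of radius two. If the balls are far enough apart, then $\sup_x\int k(x,\cdot)\,dP_X\le2/m$. By (1), $\|S(P)\|_\infty\le2\Lambda/m\le s_0$. The subgradient property of $h_P$ now gives
$$S(P)=\int v(x)\Phi(x)\,dP_X(x),\qquad\kappa\le v(x)\le\Lambda. \tag{14}$$

In both parts below, $P$ is random, and there are linear maps $G_1,\dots,G_m$ from $H$ to a Euclidean space, possibly depending on $P$, with $\sum_j|G_jf|^2\le2\|f\|_H^2$. Averaging over $P$ and the sample, some nonrandom index $j$ satisfies $\mathbb E|G_j(T_n-S(P))|^2\le2K/(bm^2)$. Let $N$ be the number of observations in ball $j$, so that $\mathbb EN=b$. By Markov's inequality, with probability at least $3/4$,
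$$|G_j(T_n-S(P))|\le\frac\kappa{12m}\qquad\text{and}\qquad N\le8b. \tag{15}$$

*Part 2: proof of (a).* Take $m$ groups of $M$ sites each. Place all sites so far apart that Part 1 applies and $\sum_xf(x)^2\le2\|f\|_H^2$, where the sum runs over all sites. This is possible because the Gram matrix of the sites tends to the identity. Draw one site $x_l$ from each group, independently and uniformly. Let $P_X$ be uniform on $x_1,\dots,x_m$, and let $G_lf=f(x_l)$. Put
$$A=\{f:\ f(x_j)\ge\kappa/(2m),\ \|f\|_H\le\Lambda+1\}.$$
By (14), $S(P)(x_j)\ge\kappa/m$. Also, $\|T_n\|_H>\Lambda+1$ has probability at most $K/n\le1/4$. By (15), the event $\{T_n\in A,\ N\le8b\}$ has probability at least $1/2$.

Let $P'$ be uniform on the points $(x_l,y_0)$ with $l\ne j$, and let $Q=(1-\varepsilon)P'+\varepsilon\delta_{(x_j,y_0)}$. If $m\varepsilon\le1$, then $dQ^n/dP^n\ge(m\varepsilon)^N$. Hence
$$\mathbb E\,T_n(Q^n)(A)\ge\tfrac12(m\varepsilon)^{8b}.$$
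For $t\le\kappa/(4m)$, every $f\in A^t$ has $f(x_j)\ge\kappa/(4m)$ and $\|f\|_H\le\Lambda+2$. A function with this norm bound reaches the level $\kappa/(4m)$ at no more than $32(\Lambda+2)^2m^2/\kappa^2$ sites. Under $P'$, the estimator is independent of $x_j$. Therefore $\mathbb E\,T_n(P'^n)(A^t)\to0$ as $M\to\infty$. It follows that
$$\bar\omega(\varepsilon)\ge\min\Big\{\frac\kappa{4m},\ \frac12(m\varepsilon)^{8b}\Big\}.$$
For small $\varepsilon$, the choice $m=\lceil\varepsilon^{-8b/(8b+1)}\rceil$ proves (a).

*Part 3: proof of (b).* For bounded $d$, (b) follows from (a) after decreasing $c$. So let $d$ exceed a large constant. Take distant centers $o_1,\dots,o_m$ and independent uniform unit vectors $\theta_l$. In ball $l$, let the input be $o_l+\theta_l+\xi$, with $\xi$ uniform on the unit sphere of $\theta_l^\perp$.

Put $G_lf=\nabla f(o_l)$. The functionals $f\mapsto\partial_af(o_l)$ have the mixed derivatives of $k$ as inner products. They are orthonormal at each center, and asymptotically orthogonal for distant centers. Thus each $G_l$ is a contraction, and Part 1 applies. We have $G_l\Phi(x)=(x-o_l)\exp(-|x-o_l|^2/2)$, which equals $(\theta_l+\xi)/e$ for inputs in ball $l$. For sufficiently distant centers, (14) gives
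$$\langle G_jS(P),\theta_j\rangle\ge\frac\kappa{3m},\qquad|G_jS(P)|\le\frac\Lambda m .$$

Put $V=G_jT_n$. Apply Lemma 5.1 to the observations in ball $j$, conditionally on the assignment of all observations to balls. For large $d$, the event $\{N\le8b,\ \Delta>\kappa/(24\Lambda)\}$ has probability at most $1/4$. Together with (15), this shows that, with probability at least $1/2$,
$$|V|\le\frac{2\Lambda}m,\qquad N\le8b,\qquad\sum_{i\text{ in ball }j}\langle V,\xi_i\rangle\ge\frac\kappa{3m}-\frac\kappa{12m}-\frac\kappa{12m}=\frac\kappa{6m}.$$
Put $s=\kappa/(144n)$, $B=288\Lambda b/\kappa$ and
$$A(\xi)=\{u\in\mathbb R^d:\ \langle u,\xi\rangle\ge3s,\ |u|\le Bs\}.$$
On the above event, $V\in A(\xi_i)$ for some observation $i$ in ball $j$.

Let $Z'=(o_j+\theta_j+\xi',y_0)$ be a fresh observation from ball $j$, and put $A=A(\xi')$. Let $V^{(i)}$ be the value of $V$ when observation $i$ is replaced by $Z'$. Each observation lies in ball $j$ with probability $1/m$, so
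$$\sum_i\mathbb P(V^{(i)}\in A)\ge m/2. \tag{16}$$
On the other hand, $V$ and $\xi'$ are independent given $P$. On the unit sphere of $\mathbb R^{d-1}$, the cap on which a given coordinate is at least $r$ has normalized measure at most $e^{-(d-1)r^2/2}$ (Ball, 1997, Lemma 2.2). Hence
$$\mathbb P(V\in A^{2s})\le p:=\exp\Big(-\frac{d-1}{2(B+2)^2}\Big). \tag{17}$$
For large $d$ we have $p\le1/(8b)$.

Let $Q=(1-\varepsilon)P+\varepsilon\delta_{Z'}$ with $n\varepsilon\le1/2$, and let $\psi(u)=(1-\operatorname{dist}(u,A)/s)_+$. Expand $Q^n$ and keep the terms with at most one contaminated observation. Averaging over $P$ and $Z'$, we obtain from (16) and (17)
$$\mathbb E_{Q^n}\psi(V)-\mathbb E_{P^n}\psi(V)\ge\frac\varepsilon2\cdot\frac m2-n\varepsilon p\ge\frac{n\varepsilon}{8b}.$$
If $t=\bar\omega(\varepsilon)\le s$, Strassen's coupling and (17) bound the same average from above by $t+tp/s$, because $\psi$ is $1/s$-Lipschitz and vanishes outside $A^s$. Consequently,
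$$\bar\omega(\varepsilon)\ge\min\Big\{s,\ \frac{n\varepsilon}{16b},\ \frac{ns\,\varepsilon}{16bp}\Big\}.$$
Since $ns=\kappa/144$, the choice $m=\lceil\varepsilon^{-1/2}\rceil$ proves (b). $\Box$

**Proof of Proposition 5.3.** We may assume $H\ne\{0\}$. Choose increasing subspaces $H_n$ with dense union and $1\le\dim H_n\le\sqrt n$. Let $U$ be the projection of $S_n$ onto $H_n$. Put $T_n=U+\zeta$, where $\zeta$ is independent of the data and has density $q(u)\propto\exp(-n|u|/\Lambda)$ on $H_n$. Then $\mathbb E|\zeta|\le\Lambda/\sqrt n$, and consistency follows from (2). If $\mathcal X$ is compact, (1) places the range of $S$ in a multiple of the closed absolutely convex hull of $\Phi(\mathcal X)$, which is compact. The projections converge uniformly on this set, so the consistency is uniform.

Write $Q-P=\varepsilon(R_1-R_0)$, with $\varepsilon=d_{\rm TV}(P,Q)$ and probability measures $R_0,R_1$. For $0\le s\le1$, let $p_s$ be the density of $T_n$ when the data are drawn from $(1-s)P+sQ$. Let $U^{i,0}$ and $U^{i,1}$ be the values of $U$ after observation $i$ is replaced by a draw from $R_0$ and $R_1$, respectively. For a bounded Lipschitz function $\psi$ on $H_n$,
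$$\frac d{ds}\int\psi p_s=\varepsilon\sum_i\mathbb E\big[\psi(U^{i,1}+\zeta)-\psi(U^{i,0}+\zeta)\big].$$
The points $U$, $U^{i,0}$ and $U^{i,1}$ have mutual distances at most $\Lambda/n$. Thus $q(\cdot-u')\le e\,q(\cdot-U)$ for every $u'$ on the segment from $U^{i,0}$ to $U^{i,1}$. Integration along this segment gives
$$\Big|\frac d{ds}\int\psi p_s\Big|\le r\int|\nabla\psi|\,p_s,\qquad r=e\Lambda\varepsilon. \tag{18}$$

Fix a nonempty Borel set $A\subset H_n$ and $t>0$. Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,0]$ and to zero on $[t,\infty)$. The functions $\psi_s(u)=\chi(\operatorname{dist}(u,A)-rs)$ satisfy $\partial_s\psi_s\ge r|\nabla\psi_s|$ almost everywhere. By (18), $s\mapsto\int\psi_sp_s$ is nondecreasing. Hence $T_n(P^n)(A)\le T_n(Q^n)(A^{r+t})$, and $t\to0$ completes the proof. $\Box$
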